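# Time changes of a Lévy process: a characterisation and the activity of jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a Lévy process $X$ in $\mathbb R^d$, we characterise the processes $Y_s=X_{\mathcal T(s)}$, where the time change $\mathcal T$ may jump and may depend on $X$. In law, they are exactly the semimartingales whose characteristics, in some filtration, satisfy one integral condition. If $X$ is transient, or is real and hits every point almost surely, we give criteria involving only the law of $Y$. It follows that a real Lévy process can replace Brownian motion in Monroe's embedding theorem if and only if it is recurrent, has a nonzero Gaussian part and has summable jumps. When $Y$ is real with a nonzero continuous martingale part, we also prove that the Blumenthal-Getoor indices $\beta,\gamma,\alpha$ of $Y,X,\mathcal T$ satisfy $\max\{1,\beta\}=\max\{1,\gamma,2\alpha\}$.

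**MSC 2020 subject classifications:** Primary 60G51, 60G40; secondary 60G48, 62M99.

**Keywords and phrases:** Time-changed Lévy processes, Monroe's theorem, Skorokhod embedding, Blumenthal-Getoor index.

**Contents.** 1. Introduction. 2. Setup. 3. The class of embeddable processes. 4. The Gaussian part and the Blumenthal-Getoor index. 5. Examples. 6. Proofs. Appendices A and B.

## 1. Introduction

A time-changed Lévy model $Y_s=X_{\mathcal T(s)}$ attributes the movements of a price to a Lévy process $X$ and to a clock $\mathcal T$. Belomestny (2011) showed that $X$ cannot in general be recovered from low-frequency observations of $Y$. Belomestny and Panov (2013) nevertheless estimated its Blumenthal-Getoor (BG) index, assuming that $X$ has a Gaussian part and that $\mathcal T$ is independent of $X$ with a regular Laplace transform. They regard independence as their most restrictive assumption and impose it for identifiability. The background is the theorem of Monroe (1978): with dependent clocks, Brownian motion already generates every semimartingale.

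This raises two questions. Which processes can be obtained from a *given* Lévy process by an arbitrary time change? And does the jump activity of $X$ survive such a time change?

Earlier work on the first question concerns special processes or a single stopping time. Gushchin and Urusov (2016) proved the analogue of Monroe's theorem for geometric Brownian motion, and hence for Brownian motion with drift. Simon (1999) characterised, in the transient case, when one Lévy process is obtained from another by a clock with a regenerative structure. Vidmar and Warren (2026) study such clocks for Brownian motion. The embedding of one distribution was treated by Rost (1971) for Markov processes. Bertoin and Le Jan (1992) and Döring et al. (2019) gave Fourier criteria for embedding one distribution in a Lévy process in finite mean time. We know of no earlier characterisation for general $X$ and $Y$.

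Our results are as follows.

- For every Lévy process in $\mathbb R^d$, Theorem 3.1 gives a necessary and sufficient condition on the characteristics of $Y$ in some filtration, together with two-sided bounds on the clock.
- The choice of filtration is removed when $X$ is transient (Theorem 3.2) or is real and hits every point almost surely (Theorem 3.3). In the second case the class is closed under absolutely continuous changes of measure.
- Monroe's theorem holds for a real $X$ exactly when $X$ is recurrent, has a Gaussian part and has summable jumps (Theorem 4.2).
- If $Y$ is real and has a continuous martingale part, no clock can hide a BG index of $X$ that exceeds one (Theorem 4.3). Every index in $[0,1]$ can be hidden for a suitable $X$.

For the remaining recurrent processes, such as the symmetric Cauchy process, our criterion still involves a filtration. We do not treat the characterisation of the smaller class with independent clocks, which Belomestny and Panov (2013, Remark 2.1) mention as open.

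The proofs use several known ideas. Embedding a skeleton and passing to a weak limit is Monroe's method; see also Baxter and Chacon (1977). Each step uses the filling scheme of Chacon and Ornstein (1960) and Rost (1971), for which we prove an estimate that holds at all time scales simultaneously. Theorem 3.3 is modelled on the theory of supermartingale deflators (Karatzas and Kardaras, 2007; Kardaras and Platen, 2011).

Section 2 fixes the notation. Section 3 states the characterisations, and Section 4 their consequences for the activity of jumps. Examples follow in Section 5. The proofs are given in Section 6 and in two appendices.

## 2. Setup

### 2.1. Lévy process $X$

For a Lévy triplet $\theta=(b,c,F)$ on $\mathbb R^d$ and $f\in C_b^2$, put

$$G_\theta f=b\cdot\nabla f(0)+\tfrac12\operatorname{tr}\big(c\nabla^2f(0)\big)+\int\big(f(z)-f(0)-z\cdot\nabla f(0)\mathbf 1_{\{|z|\le1\}}\big)F(dz),$$

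$$\Gamma_\theta f=\nabla f(0)^\top c\,\nabla f(0)+\int\big(f(z)-f(0)\big)^2F(dz).$$

We write $\psi_\theta(u)=G_\theta e^{iu\cdot}$ for the characteristic exponent, and $\ell(\theta)=|b|+\operatorname{tr}c+\int(1\wedge|z|^2)F(dz)$.

The Lévy process $X$ has triplet $(\mu,\Sigma,\nu)$, exponent $\psi$ and generator $\mathcal Af(x)=G_{(\mu,\Sigma,\nu)}f(x+\cdot)$. For $d=1$ we write $\Sigma=\sigma^2$, and the BG index is

$$\gamma=\inf\Big\{p>0:\int_{|z|\le1}|z|^p\nu(dz)<\infty\Big\}.$$

### 2.2. Time change

Let $X$ be a Lévy process relative to a filtration $(\mathcal F_r)$ satisfying the usual conditions. A *time change* is a non-decreasing right-continuous family $(\mathcal T(s))_{s\ge0}$ of finite $(\mathcal F_r)$-stopping times with $\mathcal T(0)=0$.

Throughout, $Y$ is càdlàg and $Y_0=0$. We call $Y$ *embeddable* (in $X$) if it has the law of $X_{\mathcal T}$ for a time change on some such filtered space. As in Monroe's theorem, the filtration may contain extra randomness.

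If $Y$ is a semimartingale, its characteristics are $(\int b_s\,dA_s,\ \int c_s\,dA_s,\ F_s(dz)\,dA_s)$ with $A$ predictable and increasing (Jacod and Shiryaev, 2003, Proposition II.2.9). We put $\theta_s=(b_s,c_s,F_s)$, $G_s=G_{\theta_s}$ and $\Gamma_s=\Gamma_{\theta_s}$. Then $\int_0^t\ell(\theta_s)\,dA_s<\infty$. Whenever $\Delta A_s>0$,

$$\Delta A_s\,F_s(\mathbb R^d)\le1,\qquad G_sf=\int(f-f(0))\,dF_s. \tag{2.1}$$

In statements about semimartingales, the natural filtration is understood with its usual augmentation.

### 2.3. The cost of a triplet

For $q>0$ let

$$\mathcal K_q=\{f\in C_c^\infty:\ |f|\le1,\ \mathcal Af\le q\},\qquad N_q(\theta)=\sup_{f\in\mathcal K_q}G_\theta f\in[0,\infty].$$

For $q'\le q$ we have $N_{q'}\le N_q\le(q/q')N_{q'}$. The cost $N_q$ can also be read off the characteristic exponents. Below, $\|m\|$ is the total variation norm and $\hat m(u)=\int e^{iu\cdot x}m(dx)$.

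**Lemma 2.1.** *We have*

$$N_q(\theta)=\inf\big\{q\|m\|+\|\rho\|:\ \psi_\theta=\hat m\,\psi+\hat\rho\big\}, \tag{2.2}$$

*where $m$ ranges over finite positive measures and $\rho$ over finite signed measures. For every such pair, $\rho(\mathbb R^d)=0$ and $G_\theta f=m(\mathcal Af)+\rho(f)$ for all $f\in C_b^2$. In particular, $G_\theta f\le N_q(\theta)$ whenever $f\in C_b^2$, $|f|\le1$ and $\mathcal Af\le q$.*

## 3. The class of embeddable processes

For a semimartingale $Y$ in a given filtration put $V_t^q=\int_0^tN_q(\theta_s)\,dA_s$, and consider the condition

**(AE)** for every $t>0$, $\lim_{q\to0}V^q_t=0$ almost surely.

**Theorem 3.1.** *Let $X$ be any Lévy process in $\mathbb R^d$.*

*(i) For every time change, $Y=X_{\mathcal T}$ is a semimartingale in the filtration $(\mathcal F_{\mathcal T(s)})$, and in this filtration*
$$\mathbb E[V_t^q\wedge1]\le4\,\mathbb E[q\mathcal T(t)\wedge1],\qquad q,t>0.$$
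*In particular, (AE) holds.*

*(ii) Conversely, let $Y$ be a semimartingale satisfying (AE) in some filtration. Then $Y$ is embeddable, by a time change such that*
$$\mathbb E[q\mathcal T(t)\wedge1]\le24\,\mathbb E[V_t^q\wedge1],\qquad q,t>0.$$

An embeddable process can fail (AE) in its natural filtration; see Proposition 5.2. The next two theorems give criteria that depend only on the law of $Y$.

**Theorem 3.2** (transient case). *Let $X$ be transient and put $Ug(x)=\mathbb E\int_0^\infty g(x+X_r)\,dr$. Then $Y$ is embeddable if and only if $Ug(Y)$ is a supermartingale in the natural filtration of $Y$ for every continuous $g\ge0$ with compact support.*

For $d=1$ let $H_x=\inf\{r\ge0:X_r=x\}$ and $h(x)=\mathbb Ee^{-H_x}$. We use the assumption

**(AP)** $d=1$, and $H_x<\infty$ almost surely for every $x\in\mathbb R$.

It holds for every recurrent process with $\sigma>0$, and for centred stable processes of index larger than one (Sato, 1999, Section 43). Define

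$$N^*(\theta)=\sup_{f\in\mathcal K_1}\big(G_\theta f-\Gamma_\theta f\big).$$

**Theorem 3.3** (point recurrent case). *Under (AP) the following are equivalent.*

*(i) $Y$ is embeddable.*

*(ii) In the natural filtration of $Y$ there is a strictly positive adapted process $Z$, with $Z_0=1$, such that $Z_s\,h(y-Y_s)$ is a supermartingale for every $y\in\mathbb R$.*

*(iii) $Y$ is a semimartingale in its natural filtration, and $\int_0^tN^*(\theta_s)\,dA_s<\infty$ almost surely for every $t$.*

**Corollary 3.4.** *Assume (AP) and let $Y$ be embeddable. If the law of $Y'$ is absolutely continuous with respect to that of $Y$ on every finite horizon, then $Y'$ is embeddable.*

## 4. The Gaussian part and the Blumenthal-Getoor index

In this section $d=1$.

### 4.1. Main idea

A clock can erase a jump of size $z$ by skipping the time until $X$ returns to its previous position. When $\sigma>0$, this wait is long with probability of order $|z|$. One therefore expects that all jumps can be erased only if they are summable. The following convolution equation makes this heuristic precise.

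Let $\sigma>0$, and fix $\varepsilon\in(0,1]$ with $\int_{|z|\le\varepsilon}z^2\nu(dz)\le\sigma^2/2$. For a Lévy measure $F$ put

$$k_F(x)=\int_{(x,\varepsilon]}(z-x)F(dz)\quad(x>0),\qquad k_F(x)=\int_{[-\varepsilon,x)}(x-z)F(dz)\quad(x<0).$$

Then $\|k_F\|_1=\frac12\int_{|z|\le\varepsilon}z^2F(dz)$, so $\|k_\nu\|_1\le\sigma^2/4$. Hence, for each triplet $\theta=(b,c,F)$, the equation

$$\frac{\sigma^2}2\,w+k_\nu*w=k_F-\frac c{\sigma^2}\,k_\nu \tag{4.1}$$

has a unique solution $w_\theta\in L^1$, given by a Neumann series. Let $w_\theta^-$ be its negative part.

### 4.2. The recurrent case

**Theorem 4.1.** *Let $X$ be recurrent with $\sigma>0$. Then $Y$ is embeddable if and only if it is a semimartingale in its natural filtration and*

$$\int_0^t\|w_{\theta_s}^-\|_\infty\,dA_s<\infty\quad\text{almost surely for every }t.$$

For Brownian motion $w_\theta=2k_F/\sigma^2\ge0$, and this is Monroe's theorem.

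**Theorem 4.2.** *For a real Lévy process $X$ the following are equivalent.*

*(i) Every real semimartingale starting from zero is embeddable.*

*(ii) Standard Brownian motion is embeddable.*

*(iii) $X$ is recurrent, $\sigma>0$, and $\int(1\wedge|z|)\,\nu(dz)<\infty$.*

### 4.3. The index under an arbitrary time change

For a càdlàg process $Z$ define the pathwise index

$$\mathtt{BG}_t(Z)=\inf\Big\{p>0:\sum_{s\le t}|\Delta Z_s|^p<\infty\Big\}.$$

Let $[Y]^c$ be the continuous part of the quadratic variation of $Y$.

**Theorem 4.3.** *Let $X$ be a real Lévy process, $\mathcal T$ any time change, $Y=X_{\mathcal T}$ and $t>0$. If $\sigma=0$, then $[Y]^c_t=0$ almost surely. If $\sigma>0$, then almost surely on $\{[Y]^c_t>0\}$,*

$$\max\{1,\mathtt{BG}_t(Y)\}=\max\{1,\ \gamma,\ 2\,\mathtt{BG}_t(\mathcal T)\}. \tag{4.2}$$

**Remark 4.4.** The index $\mathtt{BG}_t(Y)$ is the target of high-frequency methods such as that of Aït-Sahalia and Jacod (2009). On $\{[Y]^c_t>0\}$ it yields the bound $\gamma\le\max\{1,\mathtt{BG}_t(Y)\}$, with no assumption on the clock. It equals $\gamma$ as soon as it exceeds both $1$ and $2\,\mathtt{BG}_t(\mathcal T)$. Theorem 4.2 and Proposition 5.1(iii) show that the bound is sharp.

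## 5. Examples

Let $W$ be a standard Brownian motion, and let $S^\gamma$ be an independent symmetric stable process with Lévy density $|z|^{-1-\gamma}$.

**Proposition 5.1** (stable jumps). *Let $\beta,\gamma\in(1,2)$.*

*(i) $W+S^\beta$ is embeddable in $W+S^\gamma$ if and only if $\beta\ge\gamma$.*

*(ii) A spectrally positive $\beta$-stable process is embeddable in $W+S^\gamma$ if and only if $\beta+\gamma<3$.*

*(iii) The BG indices of the Lévy processes in which $W+S^\beta$ is embeddable form exactly the interval $[0,\beta]$.*

**Proposition 5.2** (tempered stable process). *Let $X=S^\gamma$ with $\gamma\in(1,2)$. The Lévy process with triplet $\theta=(0,0,e^{-|z|}|z|^{-1-\gamma}dz)$ is embeddable, although $N_q(\theta)=\infty$ for all $q$.*

Thus the term $\Gamma_\theta$ cannot be dropped from Theorem 3.3.

## 6. Proofs

By the *compensator* of a special semimartingale we mean its predictable part of finite variation. For $f\in C_b^2$, the compensators of $f(Y)$ and $[f(Y)]$ are $\int G_sf(Y_{s-}+\cdot)\,dA_s$ and $\int\Gamma_sf(Y_{s-}+\cdot)\,dA_s$.

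Fix a countable set $\mathcal D_q\subset\mathcal K_q$ that is dense in the $C^2$-norm. Since $\mathcal K_q$ is shift invariant, $N_q(\theta)=\sup_{f\in\mathcal D_q}G_\theta f(y+\cdot)$ for every $y$, and likewise for $N^*$. Comparing densities with respect to $dA$ gives the following principle.

**(D)** Let $K$ be a finite increasing process. If the compensator of $f(Y)$ is at most $dK$, as a measure, for every $f\in\mathcal K_q$, then $dV^q\le dK$. If the compensator of $f(Y)-[f(Y)]$ is at most $dK$ for every $f\in\mathcal K_1$, then $N^*(\theta_s)\,dA_s\le dK_s$.

For a finite stopping time $\tau$ and $f\in\mathcal K_q$, Dynkin's formula at $\tau\wedge q^{-1}$ gives

$$\mathbb Ef(X_\tau)-f(0)\le\mathbb E[q\tau\wedge1]+2\,\mathbb P(q\tau>1)\le3\,\mathbb E[q\tau\wedge1]. \tag{6.1}$$

### 6.1. Proof of Theorem 3.1

#### 6.1.1. Necessity

A finite time change preserves semimartingales (Jacod, 1979, Corollary 10.12). Let $f\in\mathcal K_q$ and $S=\inf\{s:q\mathcal T(s)\ge1\}$. The process $L_r=f(X_{r\wedge q^{-1}})-(qr\wedge1)$ is a bounded supermartingale, and hence so is $L_{\mathcal T}$. Moreover,

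$$f(Y_{s\wedge S})-(q\mathcal T(s)\wedge1)-2\cdot\mathbf 1_{\{s\ge S\}}=L_{\mathcal T(s)}+\mathbf 1_{\{s\ge S\}}\big(f(Y_S)-f(X_{1/q})-2\big).$$

The last term is adapted and non-increasing, so the left side is a supermartingale.

Let $K$ be the compensator of $(q\mathcal T\wedge1)+2\cdot\mathbf 1_{[S,\infty)}$. Applying (D) to $Y$ stopped at $S$ gives $V^q_{t\wedge S}\le K_t$. Therefore

$$\mathbb E[V^q_t\wedge1]\le\mathbb EK_t+\mathbb P(S\le t)\le4\,\mathbb E[q\mathcal T(t)\wedge1].$$

As $V_t^q$ is monotone in $q$, (AE) follows.

#### 6.1.2. Sufficiency

For a probability measure $\pi$, let $N_q(\pi)$ be the cost of the triplet with exponent $\hat\pi-1$, that is, $\sup_{f\in\mathcal K_q}(\pi(f)-f(0))$. Let $\eta_\lambda$ be the law of $X$ at an independent exponential time of rate $\lambda$.

**Lemma 6.1.** *For every $\pi$ and $\lambda>0$ there is a randomised stopping time $R$ of $X$, depending measurably on $\pi$, such that*

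$$\mathbb E[qR\wedge1]\le2N_q(\pi)+2q/\lambda\quad\text{for all }q>0. \tag{6.2}$$

*If $N_q(\pi)\to0$ as $q\to0$, then $R<\infty$ almost surely and $X_R$ has law $\pi*\eta_\lambda$.*

*Proof.* Sample $X$ at the points $0=e_0<e_1<\cdots$ of an independent Poisson process of rate $\lambda$. This gives a random walk $(S_n)$ with step law $\eta=\eta_\lambda$. Put $\pi'=\pi*\eta$, and define measures by $M_0=B_{-1}=0$ and

$$B_n=\delta_0+M_n*\eta,\qquad M_{n+1}=(B_n-\pi')^+.$$

Both sequences increase, and $M_{n+1}-M_n\le B_n-B_{n-1}$.

At step $n$, let the walk continue with probability $\frac{d(M_{n+1}-M_n)}{d(B_n-B_{n-1})}(S_n)$, and stop it otherwise. These densities can be chosen jointly measurable in $\pi$ and the position. Let $\tau$ be the stopping index and put $R=e_\tau$. By induction,

$$\mathbb P(S_n\in\cdot,\ \tau\ge n)=B_n-B_{n-1},\qquad \mathbb P(S_n\in\cdot,\ \tau>n)=M_{n+1}-M_n.$$

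Consequently,

$$\mathbb P(S_\tau\in\cdot,\ \tau\le n)=B_n-M_{n+1}\le\pi',\qquad\mathbb E[\tau\wedge n]=\|M_n\|. \tag{6.3}$$

Now suppose $\hat\pi-1=\hat m\psi+\hat\rho$ as in Lemma 2.1. Since $\psi\hat\eta=\lambda(\hat\eta-1)$, the measure $m'=\delta_0+\lambda m$ satisfies $\pi'-\delta_0=m'*\eta-m'+\rho*\eta$. Hence

$$M_{n+1}-m'=\max\big\{-m',\ (M_n-m')*\eta-\rho*\eta\big\}.$$

So $\|(M_n-m')^+\|$ grows by at most $\|\rho^-\|=\|\rho\|/2$ at each step, and

$$\mathbb E[\tau\wedge n]\le1+\lambda\|m\|+n\|\rho\|/2.$$

The bound (6.2) is trivial for $q>\lambda$. Otherwise take $n=\lceil\lambda/q\rceil\le2\lambda/q$. Wald's identity and Markov's inequality give

$$\mathbb E[qR\wedge1]\le q\,\mathbb Ee_{\tau\wedge n}+\mathbb P(\tau>n)\le\frac{2q}\lambda\,\mathbb E[\tau\wedge n]\le\frac{2q}\lambda+2\big(q\|m\|+\|\rho\|\big).$$

The time $R$ does not depend on $(q,m,\rho)$, so (6.2) follows from Lemma 2.1. If $N_q(\pi)\to0$, letting $q\to0$ shows that $R<\infty$. By (6.3) the law of $X_R$ is then dominated by $\pi'$, and hence equal to it. ∎

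*Embedding a skeleton.* Let $Y$ be adapted to a filtration $(\mathcal G_s)$. Fix $n$, and put $t_k=k2^{-n}$ and $\xi_k=Y_{t_k}-Y_{t_{k-1}}$. Let $\pi_k$ be the conditional law of $\xi_k$ given $\mathcal G_{t_{k-1}}$. Assume that, for all $n$ and $k$,

$$\lim_{q\to0}N_q(\pi_k)=0\quad\text{almost surely.} \tag{6.4}$$

Take $\lambda=8^n$, and let $\xi_k'$ be i.i.d. with law $\eta_\lambda$, independent of $\mathcal G_\infty$. Put $\zeta_0=\pi_1$ and $\zeta_k=(\xi_k,\xi_k',\pi_{k+1})$. These variables take values in Polish spaces. Given $\zeta_0,\dots,\zeta_{k-1}$, the sum $\xi_k+\xi_k'$ has law $\pi_k*\eta_\lambda$.

On a space carrying $X$ and independent randomisers known at time zero, we construct stopping times $T^n(t_k)$ and a copy of $(\zeta_k)$, for $t_k\le n$. Start with $T^n(0)=0$ and draw $\zeta_0$. Step $k$ has two parts, each using a fresh randomiser.

1. Apply Lemma 6.1 with target $\pi_k$ to the increments of $X$ after $T^n(t_{k-1})$. This defines $T^n(t_k)$.
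2. Draw $\zeta_k$ from its conditional law given $\zeta_0,\dots,\zeta_{k-1}$ and given that $\xi_k+\xi_k'=X_{T^n(t_k)}-X_{T^n(t_{k-1})}$.

By the strong Markov property, $(X_{T^n(t_k)})_k$ has the law of $(Y_{t_k}+\xi_1'+\dots+\xi_k')_k$. Each added sum is distributed as $X$ at an independent time of mean at most $n4^{-n}$. Hence $X_{T^n}$ converges to $Y$ in finite-dimensional distributions at dyadic times.

**Lemma 6.2.** *Assume (6.4), and that $(T^n(t))_n$ is tight for each dyadic $t$. Then $Y$ is embeddable by a time change such that $\mathbb E[q\mathcal T(s)\wedge1]\le\limsup_n\mathbb E[qT^n(t)\wedge1]$ for all $q$, all $s$ and all dyadic $t>s$.*

*Proof.* Write $X^n$ for the copy of $X$ used at stage $n$. Pass to a subsequence and use Skorokhod's representation. We may then assume that, almost surely, $X^n\to X$ in the Skorokhod topology, $T^n(t)\to T(t)<\infty$ and $X^n_{T^n(t)}\to Y_t'$ for all dyadic $t$. The family $Y'$ has the law of $Y$ at dyadic times.

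Fix $t$. By Fubini's theorem, for almost every $a>0$ the path of $X$ is almost surely continuous at $T(t)+a$. For such $a$,

$$X_{T(t)+a}-Y'_t=\lim_n\big(X^n_{T^n(t)+a}-X^n_{T^n(t)}\big)$$

has the law of $X_a$. Letting $a\downarrow0$ gives $X_{T(t)}=Y'_t$.

For each $r$, the increments of $X^n$ after $r$ are independent of the pair $\big((X_v^n)_{v\le r},(T^n(t)\wedge r)_t\big)$. This passes to the limit because $X$ has no fixed discontinuities. By right-continuity, $X$ is a Lévy process in the usual augmentation of the filtration generated at time $r$ by $(X_v)_{v\le r}$ and $(T(t)\wedge r)_t$. Each $T(t)$ is a stopping time of this filtration.

Put $\mathcal T(s)=\inf_{t>s}T(t)$. Then $X_{\mathcal T}$ has the law of $Y$. In particular $X_{\mathcal T(0)}=0$, so we can move the time origin to $\mathcal T(0)$ and obtain $\mathcal T(0)=0$. ∎

*End of the proof.* Assume (AE) and fix $q$. Since $N_q\le(q/q')N_{q'}$ for $q'\le q$, the process $V=V^q$ is finite and right-continuous. By (2.1), $\Delta V\le2$. Put $S=\inf\{s:V_s\ge1\}$, so that $V_{t\wedge S}\le3(V_t\wedge1)$.

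For $f\in\mathcal D_q$, the process $f(Y_s-Y_{t_{k-1}})-V_s$, $s\ge t_{k-1}$, is a local supermartingale, bounded up to time $S$. Hence, on $\{S>t_{k-1}\}$,

$$N_q(\pi_k)\le\mathbb E\big[V_{t_k\wedge S}-V_{t_{k-1}}+2\cdot\mathbf 1_{\{S\le t_k\}}\,\big|\,\mathcal G_{t_{k-1}}\big].$$

Summing over $k$, we obtain for grid points $t$

$$\mathbb E\Big[1\wedge\sum_{t_k\le t}N_q(\pi_k)\Big]\le\mathbb EV_{t\wedge S}+3\,\mathbb P(S\le t)\le6\,\mathbb E[V_t^q\wedge1]. \tag{6.5}$$

This implies (6.4), so the skeletons can be embedded.

By (6.2), the conditional mean of $\chi_k=q(T^n(t_k)-T^n(t_{k-1}))\wedge1$, given the preceding steps, is at most $a_k=2N_q(\pi_k)+2q/\lambda$. The inequality

$$1\wedge\sum_k\chi_k\le\sum_k\chi_k\mathbf 1_{\{a_1+\dots+a_k\le1\}}+\mathbf 1_{\{\sum_ka_k>1\}}$$

gives $\mathbb E[1\wedge\sum\chi_k]\le2\,\mathbb E[1\wedge\sum a_k]$. Together with (6.5), this yields

$$\limsup_n\mathbb E[qT^n(t)\wedge1]\le24\,\mathbb E[V_t^q\wedge1].$$

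Letting $q\to0$ proves tightness. Lemma 6.2 and the right-continuity of $V^q$ complete the proof. ∎

### 6.2. Proof of Theorem 3.2

The function $Ug$ is bounded and continuous, and $Ug(X)$ is a supermartingale. Optional sampling and projection on the natural filtration prove necessity.

For the converse, let $U$ also denote the potential measure, and form the $\pi_k$ in the natural filtration. A countable dense family of functions $g$ shows that $\pi_k*U\le U$ almost surely. By the theorem of Rost (1971), every probability measure $\pi$ with $\pi*U\le U$ is the law of $X_\tau$ for a finite randomised stopping time $\tau$. So (6.1) gives (6.4). Finally,

$$\mathbb P(T^n(t)>r)\le\mathbb P(|X_{T^n(t)}|>a)+\mathbb P\big(\inf_{v>r}|X_v|\le a\big).$$

The variables $X_{T^n(t)}$ converge in law and $|X_v|\to\infty$. Thus $(T^n(t))_n$ is tight, and Lemma 6.2 applies. ∎

### 6.3. The role of the Gaussian part

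From now on $d=1$.

**Lemma 6.3.** *If $\sigma=0$ and $N^*(b,c,F)<\infty$, then $c=0$.*

*Proof.* Take $g\in C_c^\infty$ equal to $x^2$ near zero, and put $f_r(x)=ar^2g(x/r)$ with $a>0$. As $r\to0$, the functions $f_r$ and $f_r'$ tend to zero uniformly, while $f_r''$ stays bounded. Dominated convergence gives $\|\mathcal Af_r\|_\infty\to0$, $\Gamma_\theta f_r\to0$ and $G_\theta f_r\to ac$. Hence $N^*(\theta)\ge ac$ for every $a$. ∎

**Lemma 6.4.** *Let $\sigma>0$. There is a constant $C$, depending only on $X$ and $\varepsilon$, such that for all $\theta$,*

$$N_1(\theta)\le N^*(\theta)+C\ell(\theta), \tag{6.6}$$

$$N_1(\theta)\le C\big(\ell(\theta)+\|w_\theta^-\|_\infty\big),\qquad\|w_\theta^-\|_\infty\le C\big(\ell(\theta)+N_1(\theta)\big). \tag{6.7}$$

*Proof.* With $f\in C_b^2$ associate

$$g(x)=\tfrac12\sigma^2f(x)+\int f(x+y)k_\nu(y)\,dy.$$

Since $\|k_\nu\|_1\le\sigma^2/4$, the map $f\mapsto g$ is invertible on $C_b^2$, and $\|f^{(j)}\|_\infty$ is comparable to $\|g^{(j)}\|_\infty$ for $j=0,1,2$. Taylor's formula gives

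$$\int_{|z|\le\varepsilon}\big(f(z)-f(0)-zf'(0)\big)F(dz)=\int f''k_F.$$

Using (4.1), we get

$$\|\mathcal Af-g''\|_\infty\le C\|f\|_{C^1},\qquad\Big|G_\theta f-\frac c{\sigma^2}g''(0)-\int g''w_\theta\Big|\le C\ell(\theta)\|f\|_{C^1}. \tag{6.8}$$

Also $\|w_\theta\|_1\le C\ell(\theta)$.

**1.** *A Lipschitz bound.* Let $f\in\mathcal K_1$. Then $g''\le C(1+\|f'\|_\infty)$. The elementary inequality $\|g'\|_\infty^2\le4\|g\|_\infty\sup g''$ gives $\|f'\|_\infty^2\le C(1+\|f'\|_\infty)$. Hence $\|f'\|_\infty\le C$. It follows that $\Gamma_\theta f\le C\ell(\theta)$, which proves (6.6).

**2.** *Upper bound for $N_1$.* Fix a smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $f\in\mathcal K_1$, Step 1 and the product rule for $\mathcal A$ give $\mathcal A(\chi f)\le C$. Moreover, $|G_\theta f-G_\theta(\chi f)|\le\ell(\theta)$.

The function $g$ associated with $\chi f$ is supported in $[-3,3]$ and satisfies $g''\le C$. Since $\int g''=0$, we have $\int(g'')^-\le6C$. Therefore

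$$\int g''w_\theta\le C\|w_\theta\|_1+6C\|w_\theta^-\|_\infty,$$

and (6.8) gives the first bound in (6.7).

**3.** *Upper bound for $w_\theta^-$.* Let $a\ne0$, and let $\phi$ be a smooth probability density supported in $[a-\frac12,a+\frac12]$ with $\phi(0)=0$. Put

$$g(x)=-\tfrac12\,\chi(x-a)\int|x-y|\,\phi(y)\,dy.$$

Then $\|g\|_{C^1}\le C$ and $|g''+\phi|\le C$. The corresponding $f\in C_b^2$ satisfies $\|f\|_{C^1}\le C$ and $\mathcal Af\le C$. By Lemma 2.1, $G_\theta f\le CN_1(\theta)$. So (6.8) gives $-\int\phi\,w_\theta\le C(\ell(\theta)+N_1(\theta))$. It remains to concentrate $\phi$ at Lebesgue points $a$ of $w_\theta$. ∎

### 6.4. Proof of Theorem 3.3 and Corollary 3.4

Condition (ii) passes from a law $P$ to any law $P'$ that is absolutely continuous with respect to $P$ on finite horizons. Indeed, let $D$ be the density process and $L$ a non-negative $P$-supermartingale. For $s<t$ and an event $B$ determined at time $s$,

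$$E'[L_t/D_t;B]\le E[L_t;B,\,D_s>0]\le E[L_s;B,\,D_s>0]=E'[L_s/D_s;B].$$

Thus $Z/D$ satisfies (ii) under $P'$. The corollary therefore follows from the theorem.

**(i) ⇒ (ii).** By the strong Markov property,

$$e^{-\mathcal T(s)}h(y-Y_s)=\mathbb E\big[\exp(-\inf\{r\ge\mathcal T(s):X_r=y\})\,\big|\,\mathcal F_{\mathcal T(s)}\big].$$

The infimum increases with $s$, so this is a supermartingale. Take $Z_s=\mathbb E[e^{-\mathcal T(s)}\mid Y_v,\ v\le s]$.

**(ii) ⇒ (iii).** When points are not essentially polar, the $1$-resolvent measure has density $\kappa h$ for a constant $\kappa>0$ (Bertoin, 1996, Section II.5). For $f\in\mathcal K_1$, the function $g=2+f-\mathcal Af$ is non-negative, and

$$2+f(x)=\kappa\int g(y)\,h(y-x)\,dy.$$

Hence $Z(2+f(Y))$ is a supermartingale. Taking $f=0$ shows that $Z$ is one too.

Passing to right limits, we may assume that $Z$ is càdlàg in the augmented filtration. Being a supermartingale that is positive at each fixed time, it is bounded away from zero on compact intervals. It follows that $f(Y)$ is a semimartingale for all $f\in C_c^\infty$. Thus $Y$ is a semimartingale (Protter, 2005, Theorem II.6).

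The increasing process

$$J=\int\frac{d[Z]^c}{Z_-}+\sum\min\Big\{\frac{(\Delta Z)^2}{Z_-},\ 2|\Delta Z|\Big\}$$

is locally integrable, because $Z$ is special. Since $|\Delta f(Y)|\le2$, we have $-d[Z,f(Y)]\le Z_-\,d[f(Y)]+dJ$. Integration by parts gives

$$Z_-\big(df(Y)-d[f(Y)]\big)\le d\big(Z(2+f(Y))\big)-(2+f(Y_-))\,dZ+dJ.$$

Let $-K$ and $\tilde J$ be the compensators of $Z$ and $J$. The compensator of $f(Y)-[f(Y)]$ is then at most $(3\,dK+d\tilde J)/Z_-$, and (D) yields (iii).

**(iii) ⇒ (i).** We work on the canonical path space, where $Y$ has law $P$.

**1.** *If $V^1$ is finite, then $Y$ is embeddable.* By (6.1) and shift invariance,

$$\omega_q(x):=\sup_{f\in\mathcal K_q}|f(x)-f(0)|\le3\,\mathbb E[qH_x\wedge1]+3\,\mathbb E[qH_{-x}\wedge1]\to0\qquad(q\to0).$$

If $N_1(\theta)<\infty$, Lemma 2.1 gives $N_q(\theta)\le q\|m\|+\int\omega_q\,d|\rho|\to0$. Dominated convergence now gives (AE). This step is valid in any filtration.

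For $\sigma>0$, Step 1 and (6.6) finish the proof. Assume from now on that $\sigma=0$. In Steps 2–4 we construct a law $P'$ with $\frac12\le dP'/dP\le\frac32$ under which $V^1$ is finite.

**2.** *An optimal test function.* Put $v_s=N^*(\theta_s)$. After setting $\theta_s=0$ on a $dA$-null set, $v_s$ is finite, and $c_s=0$ by Lemma 6.3. Write $\tilde f=f-f(0)$, so that $\Gamma_sf=\|\tilde f\|_s^2$ in $L^2(F_s)$. Choose $f^n_s\in\mathcal D_1$ predictably with

$$G_sf_s^n-\|\tilde f_s^n\|_s^2\ge v_s-4^{-n}.$$

Convexity of $\mathcal K_1$ and the parallelogram law give $\|\tilde f_s^n-\tilde f_s^{n+1}\|_s\le2^{1-n}$. Hence $\tilde f_s^n$ converges, in $L^2(F_s)$ and $F_s$-almost everywhere, to a predictable function $\varphi_s$ with $|\varphi_s|\le2$ and $\varphi_s(0)=0$. Also $G_sf^n_s\to v_s+\|\varphi_s\|_s^2$.

For $f\in\mathcal K_1$, insert $(1-a)f_s^n+af$ in the definition of $v_s$. Letting $n\to\infty$ and then differentiating at $a=0$ gives

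$$G_sf-2\langle\varphi_s,\tilde f\rangle_s\le v_s-\|\varphi_s\|_s^2. \tag{6.9}$$

Taking $f=0$ shows that $\|\varphi_s\|_s^2\le v_s$.

**3.** *Correcting martingales.* By (iii), we can integrate $-2\varphi$ against the compensated jump measure of $Y$. The result is a purely discontinuous local martingale $M$ with bounded jumps

$$\Delta M_s=-2\varphi_s(\Delta Y_s)+2a_s,\qquad a_s=\Delta A_s\int\varphi_s\,dF_s.$$

By (2.1), $a_s=\Delta A_s(v_s+\|\varphi_s\|_s^2)\in[0,2v_s\Delta A_s]$. Together with (6.9), this shows that the compensator of $f(Y)+[f(Y),M]$ is at most $9v_s\,dA_s$ for every $f\in\mathcal K_1$.

Let $M^r$ be $M$ minus the compensated sum of its jumps of absolute size greater than $r$. Then $|\Delta M^r|\le2r$, and $\langle M^r\rangle_t\to0$ as $r\to0$. The difference $M-M^r$ has locally integrable variation, and the variation of $[f(Y),M-M^r]$ is at most twice that of $M-M^r$. So there is a finite increasing process $K^r$ such that

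$$\text{the compensator of }f(Y)+[f(Y),M^r]\text{ is at most }dK^r\text{ for all }f\in\mathcal K_1. \tag{6.10}$$

**4.** *A bounded density.* Put $\delta_j=2^{-j-4}$ and $S_0=0$. Given $S_{j-1}$, let $D^j$ be the stochastic exponential of $\int\mathbf 1_{(S_{j-1},\infty)}\,dM^{r_j}$, and put

$$S_j=j\wedge\inf\{s:|D^j_s-1|>\delta_j\}.$$

Since $\langle D^j\rangle_{S_j}\le4\langle M^{r_j}\rangle_j$, Lenglart's inequality lets us choose $r_j\le\delta_j/2$ so small that $P(S_j<j)\le2^{-j}$. Then $S_j\to\infty$ almost surely, and $|D^j_{s\wedge S_j}-1|\le3\delta_j$.

Hence $D_s=\prod_{j\ge1}D^j_{s\wedge S_j}$ is a martingale with values in $[\frac12,\frac32]$. Put $P'=D_\infty P$. By Girsanov's theorem, on $(S_{j-1},S_j]$ the $P'$-compensator of $f(Y)$ equals the $P$-compensator of $f(Y)+[f(Y),M^{r_j}]$. By (6.10) and (D), $V^1$ is finite under $P'$.

**5.** *Exhaustion.* By Step 1, $P'$ is embeddable, so it satisfies (ii). The probability measure $P_1=2P-P'$ is equivalent to $P'$. It therefore satisfies (ii), and hence (iii). Repeating the construction, with $P_0=P$ and $P_{n+1}=2P_n-P_n'$, gives

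$$P=\sum_{n\ge0}2^{-n-1}P_n'$$

with every $P_n'$ embeddable. Such a mixture is embeddable: draw $n$ at time zero and use the corresponding embedding. ∎

### 6.5. Proofs of Theorems 4.1–4.3

Theorem 4.1 follows from Theorem 3.3, Lemma 6.4 and the inequality $N^*\le N_1$.

For the other two theorems, let $Y=X_{\mathcal T}$ and take its characteristics in $(\mathcal F_{\mathcal T(s)})$. By Theorem 3.1, $V^1$ is finite. If $\sigma=0$, Lemma 6.3 gives $[Y]^c_t=\int_0^tc_s\,dA_s=0$.

If $\sigma>0$, equation (4.1) gives

$$k_F\ge\frac c{\sigma^2}\,k_\nu-\sigma^2\|w_\theta^-\|_\infty\quad\text{almost everywhere.}$$

For $p\in(1,2]$, multiply by $p(p-1)|x|^{p-2}$, integrate over $[-\varepsilon,\varepsilon]$, and then integrate against $dA$. This yields

$$\frac{[Y]^c_t}{\sigma^2}\int_{|z|\le\varepsilon}|z|^p\nu(dz)\le\int_0^t\!\!\int_{|z|\le\varepsilon}|z|^pF_s(dz)\,dA_s+4\sigma^2\int_0^t\|w^-_{\theta_s}\|_\infty\,dA_s. \tag{6.11}$$

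The last term is finite by (6.7). By monotone convergence, (6.11) also holds for $p=1$.

*Proof of Theorem 4.2.* Clearly (i) implies (ii). Assume (ii). If $X$ were transient, then $X_{\mathcal T(s)}$ would either converge or tend to infinity in absolute value as $s\to\infty$. Brownian motion does neither, so $X$ is recurrent. Since $[Y]^c_t=t$, we have $\sigma>0$. As $Y$ has no jumps, (6.11) with $p=1$ gives the last condition in (iii).

Under (iii), $k_\nu$ is bounded. So (4.1) gives

$$\tfrac12\sigma^2w_\theta\ge-\|k_\nu\|_\infty\big(c/\sigma^2+\|w_\theta\|_1\big)\ge-C\ell(\theta).$$

By (6.7), $V^1$ is finite for every semimartingale. Step 1 of Section 6.4 gives (i). ∎

*Proof of Theorem 4.3.* It remains to treat $\sigma>0$. Write $\beta=\mathtt{BG}_t(Y)$ and $\alpha=\mathtt{BG}_t(\mathcal T)$.

Stop the sum $\sum|\Delta Y_s|^p\mathbf 1_{\{|\Delta Y_s|\le\varepsilon\}}$ when it reaches level $n$. The stopped sum is at most $n+1$, so its compensator is integrable. Hence the first term on the right of (6.11) is almost surely finite on $\{\sum_{s\le t}|\Delta Y_s|^p<\infty\}$. Taking rational $p$, we get

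$$\gamma\le\max\{1,\beta\}\quad\text{on }\{[Y]_t^c>0\}. \tag{6.12}$$

Write $X=\sigma W+X'$, where $X'$ has no Gaussian part. For $\max\{1,\gamma\}<p<2$, the process $X'$ has finite $p$-variation on compact intervals (Bretagnolle, 1972; Monroe, 1972). A monotone reparametrisation does not increase $p$-variation, so $\mathtt{BG}_t(X'_{\mathcal T})\le\max\{1,\gamma\}$. For $\gamma=2$ this bound holds because $X'_{\mathcal T}$ is a semimartingale. Consequently,

$$\max\{1,\gamma,\beta\}=\max\{1,\gamma,\mathtt{BG}_t(W_{\mathcal T})\}=\max\{1,\gamma,2\alpha\},$$

where the last equality is Lemma B.1. Combining this with (6.12) gives (4.2). ∎

### 6.6. Proofs for the examples

*Proof of Proposition 5.1.* The process $X=W+S^\gamma$ is centred, hence recurrent, so Theorem 4.1 applies. We have $k_\nu(x)\le C|x|^{1-\gamma}\mathbf 1_{\{|x|\le\varepsilon\}}$, with $C$ independent of $\varepsilon$ and a matching lower bound near zero. Put

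$$I_\varepsilon(x)=|x|^{\beta-1}\int_{-\varepsilon}^\varepsilon|y|^{1-\gamma}|x-y|^{1-\beta}\,dy=\varepsilon^{2-\gamma}I_1(x/\varepsilon).$$

The function $I_1$ is bounded and tends to zero at the origin. So, for small $\varepsilon$, convolution with $2k_\nu$ is a contraction for the norm $\sup_x|x|^{\beta-1}|g(x)|$. In case (ii), and in case (i) with $\beta>\gamma$, equation (4.1) therefore gives

$$|w(x)|\le C|x|^{1-\beta},\qquad w(x)=2k_F(x)+o(|x|^{1-\beta})\quad(x\to0). \tag{6.13}$$

(i) For $\beta>\gamma$, (6.13) shows that $w$ is positive near zero and bounded elsewhere. The case $\beta=\gamma$ is trivial, and Theorem 4.3 excludes $\beta<\gamma$.

(ii) If $\beta+\gamma<3$, then $k_\nu*|w|\le C\int_{-\varepsilon}^\varepsilon|y|^{2-\beta-\gamma}dy<\infty$ by the rearrangement inequality. So $w$ is bounded below.

Now let $\beta+\gamma\ge3$, and suppose that $w$ is bounded below. For $x<0$ we have $k_F(x)=0$, and hence $w(x)\le C-2k_\nu*w^+(x)$. By (6.13) and Fatou's lemma, the right side tends to $-\infty$ as $x\uparrow0$. This is a contradiction.

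(iii) Theorem 4.3 excludes indices above $\beta$, and (i) supplies those in $(1,\beta]$. Each index in $[0,1]$ is attained by a symmetric compactly supported $\nu$ with $\int|z|\,\nu(dz)<\infty$. Theorem 4.2 then applies to the triplet $(0,1,\nu)$. ∎

*Proof of Proposition 5.2.* Both processes are symmetric and $\int(1-e^{-|z|/2})^2\nu(dz)<\infty$. Their laws are therefore equivalent on finite horizons (Sato, 1999, Theorem 33.1), and Corollary 3.4 gives the embedding.

Next, $\psi(u)=-C_1|u|^\gamma$ and, as $|u|\to\infty$,

$$\psi_\theta(u)-\psi(u)=\int(1-\cos uz)(1-e^{-|z|})\,\nu(dz)\sim C_2|u|^{\gamma-1},$$

with $C_1,C_2>0$. A representation as in (2.2) would force $\hat m(u)=1-(C_2/C_1+o(1))/|u|$. Then $m(\{0\})=1$, so $m-\delta_0\ge0$. By Parseval's identity, $\int\operatorname{Re}(\hat m(u)-1)\,e^{-au^2}du\ge0$ for every $a>0$. But this integral tends to $-\infty$ as $a\to0$. ∎

## Appendix A: Proof of Lemma 2.1

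Every $f\in C_b^2$ is the limit of a $C^2$-bounded sequence in $C_c^\infty$, locally uniformly together with two derivatives. So the identity $G_\theta f=m(\mathcal Af)+\rho(f)$ holds on $C_b^2$ as soon as it holds on $C_c^\infty$. By Fourier inversion it is equivalent to $\psi_\theta=\hat m\psi+\hat\rho$. It implies $\rho(\mathbb R^d)=0$ and the inequality "$\le$" in (2.2).

Suppose that $N_q(\theta)<\infty$. On $C_0\times C_0$ consider the sublinear functional

$$\Phi(g_1,g_2)=N_q(\theta)\max\{\|g_1^+\|_\infty/q,\ \|g_2\|_\infty\}.$$

It dominates the linear map $(\mathcal Af,f)\mapsto G_\theta f$, $f\in C_c^\infty$. By the Hahn-Banach and Riesz theorems, this map extends to a functional $m(g_1)+\rho(g_2)\le\Phi(g_1,g_2)$ with finite signed measures $m$ and $\rho$. Taking $g_1\le0$ and $g_2=0$ shows that $m\ge0$. Taking the supremum over $0\le g_1\le q$ and $|g_2|\le1$ gives $q\|m\|+\|\rho\|\le N_q(\theta)$. ∎

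## Appendix B: Jumps of a time-changed Brownian motion

**Lemma B.1.** *For any time change $\mathcal T$ of a Brownian motion $W$, almost surely*

$$\max\{1,\mathtt{BG}_t(W_{\mathcal T})\}=\max\{1,2\,\mathtt{BG}_t(\mathcal T)\}.$$

*Proof.* The inequality "$\le$" follows from the Hölder continuity of $W$. For the converse, fix $p\in(1,2)$ and put $Q_s=\sum_{v\le s}|\Delta(W_{\mathcal T})_v|^p$. We show that $\sum_{s\le t}\Delta\mathcal T(s)^{p/2}<\infty$ almost surely on $\{Q_t<\infty\}$.

Replace $\mathcal T$ by the time change $\mathcal T(\cdot\wedge R)\wedge n$, where $R=t\wedge\inf\{s:Q_s\ge n\}$. On $\{Q_t<n,\ \mathcal T(t)\le n\}$ this changes nothing up to time $t$. The new $Q_t$ is at most $n+2(2\sup_{r\le n}|W_r|)^p$. We may therefore assume that $\mathcal T$ is bounded and $\mathbb EQ_t<\infty$.

The inverse $L_r=\inf\{s:\mathcal T(s)\ge r\}$ is predictable, since $\{L\le s\}=[0,\mathcal T(s)]$. Hence so is the set

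$$B=\bigcup_s(\mathcal T(s-),\mathcal T(s)]=\bigcup_n\{r>1/n:L_r=L_{r-1/n}<\infty\}.$$

Put $M=\int\mathbf 1_B\,dW$. Then $\langle M\rangle_{\mathcal T(s)}=\mathcal T^d(s):=\sum_{v\le s}\Delta\mathcal T(v)$. Since $W-M$ is constant on each interval of $B$, the martingales $M_{\mathcal T}$ and $W_{\mathcal T}$ have the same jumps.

We check that $M_{\mathcal T}$ is purely discontinuous (compare Vidmar and Warren, 2026, Proposition A.1). Let $\Delta_k$ denote increments along a partition of $[0,t]$. Stopping $M$ when its bracket has increased by $\delta$ gives

$$\mathbb E\sum_k(\Delta_kM_{\mathcal T})^2\mathbf 1_{\{\Delta_k\mathcal T^d<\delta\}}\le\mathbb E\sum_k(\Delta_k\mathcal T^d\wedge\delta)\le\mathbb E\sum_{s\le t}(\Delta\mathcal T(s)\wedge\delta).$$

At most $\mathcal T(t)/\delta$ terms are omitted on the left. As the mesh tends to zero, they contribute at most the sum of the squared jumps. By Fatou's lemma, $\mathbb E[M_{\mathcal T}]^c_t$ is bounded by the right side, which tends to zero with $\delta$.

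Finally, apply the Burkholder-Davis-Gundy and Doob inequalities to $M$, and then the former to $M_{\mathcal T}$:

$$\mathbb E(\Delta_k\mathcal T^d)^{p/2}\le C_p\,\mathbb E|\Delta_kM_{\mathcal T}|^p\le C_p'\,\mathbb E(\Delta_k[M_{\mathcal T}])^{p/2}\le C_p'\,\mathbb E\,\Delta_kQ.$$

Summing over $k$ and letting the mesh tend to zero gives $\mathbb E\sum_{s\le t}\Delta\mathcal T(s)^{p/2}\le C_p'\,\mathbb EQ_t<\infty$. ∎

## References

Aït-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* **37** 2202–2244.

Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40** 169–181.

Belomestny, D. (2011). Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.* **39** 2205–2242.

Belomestny, D. and Panov, V. (2013). Estimation of the activity of jumps in time-changed Lévy models. *Electron. J. Stat.* **7** 2970–3003.

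Bertoin, J. (1996). *Lévy Processes.* Cambridge University Press.

Bertoin, J. and Le Jan, Y. (1992). Representation of measures by balayage from a regular recurrent point. *Ann. Probab.* **20** 538–548.

Bretagnolle, J. (1972). $p$-variation de fonctions aléatoires. In *Séminaire de Probabilités VI.* Lecture Notes in Math. **258**. Springer.

Chacon, R. V. and Ornstein, D. S. (1960). A general ergodic theorem. *Illinois J. Math.* **4** 153–160.

Döring, L., Gonon, L., Prömel, D. J. and Reichmann, O. (2019). On Skorokhod embeddings and Poisson equations. *Ann. Appl. Probab.* **29** 2302–2337.

Gushchin, A. and Urusov, M. (2016). Processes that can be embedded in a geometric Brownian motion. *Theory Probab. Appl.* **60** 246–262.

Jacod, J. (1979). *Calcul stochastique et problèmes de martingales.* Lecture Notes in Math. **714**. Springer.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

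Karatzas, I. and Kardaras, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance Stoch.* **11** 447–493.

Kardaras, C. and Platen, E. (2011). On the semimartingale property of discounted asset-price processes. *Stochastic Process. Appl.* **121** 2678–2691.

Monroe, I. (1972). On the $\gamma$-variation of processes with stationary independent increments. *Ann. Math. Statist.* **43** 1213–1220.

Monroe, I. (1978). Processes that can be embedded in Brownian motion. *Ann. Probab.* **6** 42–56.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* **14** 1–16.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Simon, T. (1999). Subordination in the wide sense for Lévy processes. *Probab. Theory Related Fields* **115** 445–477.

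Vidmar, M. and Warren, J. (2026). Can Lévy processes be embedded into Brownian motion without extra randomness? arXiv:2612.33180.
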